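# Limits of Distance-2 Coloring: Rounds and Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halldórsson, Kuhn, Maus and Nolin [DISC '20] compute a distance-2 coloring with $\Delta^2+1$ colors in $O(\log\Delta)+2^{O(\sqrt{\log\log n})}$ randomized CONGEST rounds. We bound how far the running time and the palette can be reduced, even in the LOCAL model.

First, distance-2 coloring with $O(\Delta^2)$ colors requires $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$ randomized rounds, already on forests. This extends a recent distance-1 bound of Balliu et al. With known algorithms, it shows that the worst-case randomized complexity of the problem is $(\log\log n)^{\Theta(1)}$.

Second, if $\Delta-1$ is a large prime power, then finding a distance-2 coloring with $(\Delta-1)^2+1$ colors requires $\Omega(n/\Delta^2)$ rounds, even when one is promised to exist. The same holds if only nodes with a common neighbor conflict. For that variant the threshold is exact in LOCAL, since one more color permits $\mathrm{poly}\log\log n$ rounds.

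## 1 Introduction

Coloring the square of a network is a basic symmetry-breaking task in which conflicting nodes need not share a link. A *d2-coloring* of a graph $G$ gives different colors to any two nodes at distance at most 2, so it is a proper coloring of $G^2$. Distance-$k$ colorings are defined in the same way. An *injective coloring* [14] only separates nodes that have a common neighbor, which is the constraint that prevents collisions at a wireless receiver. If $G$ has maximum degree at most $\Delta$, then $\Delta^2+1$ colors suffice for a greedy d2-coloring.

In the LOCAL model, the $n$ nodes of $G$ exchange messages with their neighbors in synchronous rounds. They have distinct identifiers from $[n^2]$, and they know $n$ and the degree bound $\Delta$. The CONGEST model additionally limits messages to $O(\log n)$ bits. Randomized algorithms must succeed with probability at least $1-1/n$. We prove our lower bounds in LOCAL, so they hold in both models.

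Halldórsson, Kuhn, Maus and Nolin [1], improving on [2], gave CONGEST algorithms that d2-color with $\Delta^2+1$ colors in $O(\log n)$ rounds and in $O(\log\Delta)+2^{O(\sqrt{\log\log n})}$ rounds. Flin, Halldórsson and Nolin reduced the time to $O(\log^6\log n)$ [3] and then to $O(\log^4\log n)$ [4]. To our knowledge, the only lower bound for this problem has been the classical $\Omega(\log^* n)$ [10, 11]. We ask:

> *How many of these rounds, and how many of these colors, does a fast d2-coloring algorithm need?*

**Distributed graph coloring.** Balliu et al. [5] recently proved that ordinary $O(\Delta)$-coloring of trees requires $\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta\log n\})$ randomized rounds. Their bound does not transfer directly to distance 2. A d2-coloring of a tree, or of its subdivision, only yields a coloring of the tree with $\Delta^2+1$ colors, and $O(\Delta^2)$ colors can be achieved in $O(\log^* n)$ rounds [10].

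Below the greedy palette, one considers the promise problem of finding a $c$-coloring when one exists. On general graphs of degree $D$, this problem turns from local to global near $c=D-\sqrt D$. This was shown by Bamas and Esperet [8], building on [7, 9]. Flin, Halldórsson, Jakob and Maus [6] gave a $\mathrm{poly}\log\log n$-round algorithm above the threshold.

The lower bounds of [8] are not stated for squares, which are very restricted when their degree is close to $\Delta^2$. For d2-coloring with at most $\Delta^2-\Delta$ colors, results on strong hypergraph coloring [15] give lower bounds of $\Omega(\log_\Delta n)$ deterministic and $\Omega(\log_\Delta\log n)$ randomized rounds.

### 1.1 Contributions

Our first result bounds the number of rounds, for every fixed distance.

**Theorem 1.1.** *For every $k\ge2$ there are $\varepsilon>0$ and $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $L\ge1$. No randomized $T$-round LOCAL algorithm computes a distance-$k$ coloring with at most $L\Delta^k$ colors if*
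$$1\le T\le\varepsilon\min\left\{\frac{\log\Delta}{\log(L\log\Delta)},\ \log_\Delta\log n\right\}.$$
*For deterministic algorithms, $\log_\Delta\log n$ can be replaced by $\log_\Delta n$. For $k=2$, both statements hold on forests.*

Take $k=L=2$ and $\log\Delta=\Theta(\sqrt{\log\log n\cdot\log\log\log n})$. Then d2-coloring with $\Delta^2+1$ colors requires
$$\Omega\left(\sqrt{\log\log n/\log\log\log n}\right)$$
randomized rounds. By [4], its worst-case randomized complexity is therefore $(\log\log n)^{\Theta(1)}$ in both models. The bound of [1] also cannot be improved to $o(\log\Delta/\log\log\Delta)+O(\log^* n)$. The corresponding deterministic lower bound is $\Omega(\sqrt{\log n/\log\log n})$.

The proof is in Section 2. It follows the scheme of [5], and Section 2.1 explains which parts are new.

Our second result bounds the number of colors.

**Theorem 1.2.** *Suppose that $1026\le c\le p^2+1$ for some prime power $p\le\Delta-1$. Consider the $n$-node graphs of maximum degree at most $\Delta$ that have a d2-coloring with $c$ colors. Every randomized LOCAL algorithm that finds such a coloring needs at least $\lfloor n/(80c)\rfloor$ rounds. The same holds for injective coloring.*

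For an arbitrary large $\Delta$, known bounds on prime gaps [17] let us take $c=\Delta^2-O(\Delta^{1.525})$. When $\Delta-1$ is a prime power, we can compare Theorem 1.2 with the following algorithm.

**Proposition 1.3** ([6], Theorem 1). *Let $D$ be sufficiently large, and let $k_D$ be the largest integer with $(k_D+1)(k_D+2)\le D$. For $c\ge D-k_D+1$, a randomized LOCAL algorithm $c$-colors every $c$-colorable graph of maximum degree $D$ in $\mathrm{poly}\log\log n$ rounds.*

An upper bound $D$ on the degree suffices, since the nodes can simulate additional disjoint stars. The conflict graph has degree at most $D=\Delta^2$ for d2-coloring and at most $D=\Delta(\Delta-1)$ for injective coloring. In both cases $k_D=\Delta-2$, which gives the following.

**Corollary 1.4.** *Let $\Delta-1$ be a sufficiently large prime power. The randomized LOCAL complexity of finding a $c$-coloring, when one exists, satisfies:*

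| | $\Omega(n/c)$ rounds | $\mathrm{poly}\log\log n$ rounds |
|---|---|---|
| injective coloring | $1026\le c\le(\Delta-1)^2+1$ | $c\ge(\Delta-1)^2+2$ |
| d2-coloring | $1026\le c\le(\Delta-1)^2+1$ | $c\ge\Delta^2-\Delta+3$ |

For these degrees, the threshold for injective coloring is exact. For d2-coloring, a fast LOCAL algorithm can save $\Delta-2$ of the $\Delta^2+1$ colors, but it cannot save $2\Delta-1$. We leave open the values in between, and whether these savings are possible in CONGEST. Theorem 1.2 is proved in Section 3.

## 2 A Lower Bound on the Number of Rounds

**Notation.** Logarithms are base 2. Constants may depend on $k$, and $\Delta$ is sufficiently large. The palette is $[q]$, where $q=\lfloor L\Delta^k\rfloor$. After $T$ rounds, the output of a node is determined by the identifiers, random bits and incident edges of the nodes within distance $T$. We set
$$d=\lfloor\Delta/4\rfloor,\qquad s=2d^{k-1},\qquad \mu=\lfloor s/6\rfloor,\qquad h=\lfloor\Delta/(T+1)\rfloor,$$
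$$\lambda=\lceil L\log^5\Delta\rceil,\qquad b_j=\lambda^{T-j}\quad(0\le j\le T).$$
Note that $\lambda\le(L\log\Delta)^6$. For $\varepsilon\le1/12$, the hypothesis of Theorem 1.1 therefore gives
$$L\le\Delta,\qquad T\le\log\Delta,\qquad b_0\le\sqrt\Delta\le h/\log^2\Delta,\qquad q/(\mu h)=O(LT).\tag{1}$$

### 2.1 Overview

We first recall the scheme of [5]. Inputs are drawn from a fixed high-girth structure on the identifiers, a device that goes back to [12]. The ports of a node are divided into $T+1$ layers. Alternating unions and intersections of the algorithm's outputs define which colors a port can still *block* after $j$ rounds. One then grows a view for every identifier, spending one layer per round, so that for many identifiers every small set of colors remains blocked by enough ports. After $T$ rounds, these nodes have no color left to output.

In [5], the layers spent in this way are graphs of small independence number. This is useful because the nodes at which a color is blocked by fewer than $b$ ports induce a subgraph with an orientation of out-degree less than $b$. Such a subgraph has a large independent set, so it has few nodes.

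At distance 2, a port leads to a *relay* shared by $\Theta(\Delta)$ mutually conflicting nodes. A single blocking port can then account for $\Theta(\Delta)$ conflicts. The argument through independent sets loses this factor, and nothing is left of the bound.

We avoid the loss by counting collisions. A relay can grant a color to at most one of its members. A set of nodes that are rarely refused must therefore occupy almost as many relays as possible. Random relays admit only very small sets of this kind (Property 3 of Lemma 2.2). This estimate, and the formulation of the scheme for relays, are what we add to [5]. We give all proofs in full.

### 2.2 Relay Systems

**Definition 2.1.** There are $(T+1)h$ *ports*, divided into *layers* $0,\dots,T$ of $h$ ports each. A *relay system* consists of a set $X$ of *sites* and a set of *relays*. Each relay has one port and contains at most $s$ sites. Each site lies in at least one relay of every port of layer 0, and in exactly one relay of every other port.

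A *socket* is a pair $(x,i)$ of a site and a port. The graph $\Gamma$ has the sites, sockets and relays as its vertices. It joins $(x,i)$ to $x$ and to every relay of port $i$ that contains $x$.

**Lemma 2.2.** *For some $N\le\Delta^{O(T)}$ there is a relay system with $N/2\le|X|\le N$ and at most $\Delta^{O(T)}$ relays that has the following properties.*

1. *$\Gamma$ has no cycle of length at most $12T$.*
2. *Let $i$ be a port of layer 0. A set of sites, no two of which share a relay of port $i$, has size at most $N/(8qh)$.*
3. *Let $1\le j\le T$. Suppose that each relay of layer $j$ accepts at most one of its sites and refuses the others. Then at most $b_jN\log^2\Delta/(\mu h)$ sites are refused fewer than $b_j$ times.*

The proof is in Appendix A. We fix such a system.

A *configuration* $\omega$ assigns to each socket one of its adjacent relays. These choices are unconstrained, so partial assignments that agree on their overlaps extend to a common configuration.

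For a site $x$, let $I_j(x)$ be the set of sockets within distance $4j-1$ of $x$ in $\Gamma$. For a relay $r$, let $I_j(r)$ be the set of sockets within distance $4j+1$ of $r$. A *$j$-view* of $x$, or of $r$, is an assignment to the respective set. Note that $I_0(x)=\emptyset$, and that $I_j(r)$ contains all sockets adjacent to $r$.

**Lemma 2.3.** *Let $0\le j<T$ and $x\in r$. Then $I_j(x)\subseteq I_j(r)\subseteq I_{j+1}(x)$. Moreover:*

*(a) If $y\in r$ and $y\ne x$, then $I_{j+1}(x)\cap I_{j+1}(y)=I_j(r)$.*

*(b) If $x\in r'$ and the ports of $r$ and $r'$ differ, then $I_j(r)\cap I_j(r')=I_j(x)$.*

*Proof.* The inclusions hold because $x$ and $r$ are at distance 2.

In both (a) and (b), the two centers are the ends of a path of length 4. Its midpoint $m$ is $r$ in (a) and $x$ in (b). Let $w$ be within distance $\rho\le4T-1$ of both ends. By Property 1, the ball of radius $\rho+2$ around $m$ induces a tree, and it contains shortest paths from both ends to $w$. Since $m$ separates the two ends in this tree, one of these paths passes through $m$. Hence $w$ is within distance $\rho-2$ of $m$. ∎

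We next turn an algorithm into a coloring rule for sites. Randomness is removed by a union bound, as in [13].

**Lemma 2.4.** *Suppose that $\varepsilon$ is sufficiently small and that some algorithm contradicts Theorem 1.1. Then there is a function $\varphi(x,\omega)\in[q]$ that depends only on $x$ and its $T$-view, such that $\varphi(x,\omega)\ne\varphi(y,\omega)$ whenever $x\ne y$ and $\omega(x,i)=\omega(y,i)$ for some port $i$.*

*Proof.* Replace each relay by a copy of the undirected de Bruijn graph on $[d]^{k-2}$, which is a single node when $k=2$. This graph has degree at most $2d$ and diameter at most $k-2$. Assign each site of the relay to a node of the copy, with at most $2d$ sites per node.

The network $G_\omega$ consists of the sites, these copies, and one edge for each socket. The edge of $(x,i)$ joins $x$ to its assigned node in the copy of $\omega(x,i)$. All degrees are at most $\Delta$, and two sites that choose the same relay are within distance $k$.

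All the networks $G_\omega$ have the same $\Delta^{O(T)}$ nodes. For small $\varepsilon$ this number is at most $n$. We pad with isolated nodes, and give each node one identifier and one random string, used for every $\omega$. Let $\varphi(x,\omega)$ be the output of $x$ in $G_\omega$, replaced by 1 if it is not a color.

Consider a walk from $x$ with at most $T+1\le2T$ edges in the union of all the $G_\omega$. The socket of its $t$-th site–relay edge is within distance $2t-1\le4T-1$ of $x$ in $\Gamma$. Hence $\varphi(x,\omega)$ depends on $\omega$ only through $I_T(x)$.

Now fix $\omega$ and two sites $x,y$ that choose the same relay $r$. They get equal colors with probability at most $1/n$, and never if the algorithm is deterministic. For $k=2$, this only requires correctness on forests. Indeed, $G_\omega$ is then bipartite, and by Property 1 it has no cycle of length at most $6T$. The ball of radius $T+2$ around $r$ is therefore a tree, and it determines both outputs. We can pad it with isolated nodes to an $n$-node forest.

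This settles the deterministic case. In the randomized case, there are at most $2^{\Delta^{O(T)}}$ triples $(\omega,x,y)$. This is less than $n$, because $\log n\ge\Delta^{T/\varepsilon}$. Some choice of the random strings is thus correct for all triples, and we fix it. ∎

### 2.3 Blocked Colors

We define sets of colors $F_j$ and $A_j$ by downward induction on $j$. For a $T$-view $\tau$ of $x$ and any port $i$, let
$$F_T(x,i,\tau)=\{\varphi(x,\tau)\}.$$
Let $j<T$, let $r\ni x$ be a relay of port $i$, and let $\sigma$ be a $j$-view of $r$ with $\sigma(x,i)=r$. Define
$$A_j(x,r,\sigma)=\bigcup_{\tau'}F_{j+1}(x,i,\tau'),\tag{2}$$
where $\tau'$ ranges over the $(j+1)$-views of $x$ that extend $\sigma$. For a $j$-view $\tau$ of $x$, define
$$F_j(x,i,\tau)=\bigcap_{(r,\sigma)}A_j(x,r,\sigma),\tag{3}$$
where $(r,\sigma)$ ranges over the pairs as above in which $\sigma$ extends $\tau$. We also apply $F_j$ and $A_j$ to configurations, by restriction.

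**Lemma 2.5.** *Let $x\ne y$ and $\omega(x,i)=\omega(y,i)=r$. Then $F_j(x,i,\omega)\cap F_j(y,i,\omega)=\emptyset$ for $j\le T$, and $A_j(x,r,\omega)\cap A_j(y,r,\omega)=\emptyset$ for $j<T$.*

*Proof.* The claim for $F_T$ is Lemma 2.4. Assume it for $F_{j+1}$, and suppose that a color $\alpha$ lies in both sets $A_j$. By (2), there are $(j+1)$-views $\tau_x$ and $\tau_y$ that agree with $\omega$ on $I_j(r)$ and satisfy
$$\alpha\in F_{j+1}(x,i,\tau_x)\cap F_{j+1}(y,i,\tau_y).$$
By Lemma 2.3(a), they extend to a common configuration, in which $x$ and $y$ still choose $r$. This contradicts the claim for $F_{j+1}$.

The claim for $F_j$ follows, since (3) gives $F_j(x,i,\omega)\subseteq A_j(x,r,\omega)$, and likewise for $y$. ∎

**Definition 2.6.** In a $j$-view $\tau$ of $x$, port $i$ *blocks* the color $\alpha$ if $\alpha\notin F_j(x,i,\tau)$. The site is *cornered* if every set of at most $b_j$ colors can be matched to distinct ports of layers $0,\dots,j$, so that each port blocks its color.

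A *$j$-population* assigns a $j$-view $\tau_x$ to every site $x$, subject to one condition. If $x$ and $y$ share a relay of a layer greater than $j$, then $\tau_x$ and $\tau_y$ agree wherever both are defined.

### 2.4 Proof of the Lower Bound

We first derive the theorem from the following lemma, which we prove afterwards.

**Lemma 2.7.** *Let $j<T$. For every $j$-population there is a $(j+1)$-population in which all but at most $N/(8T)$ of the cornered sites remain cornered.*

*Proof of Theorem 1.1.* Suppose that the theorem fails, and take $\varphi$ from Lemma 2.4. The empty views form a 0-population.

Fix a port $i$ of layer 0 and a color $\alpha$. Any two sites in a relay of port $i$ both choose that relay in some configuration. By Lemma 2.5, the sites with $\alpha\in F_0(x,i,\emptyset)$ therefore share no relay of port $i$. By Property 2, there are at most $N/(8qh)$ of them.

Summing over $i$ and $\alpha$, we see that at all but at most $N/8$ sites, every port of layer 0 blocks every color. These sites are cornered, since $b_0\le h$.

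Now apply Lemma 2.7 a total of $T$ times. The resulting $T$-population has at least $N/2-N/8-N/8>0$ cornered sites. Since $b_T=1$, every color is blocked by some port at such a site $x$. But no port blocks $\varphi(x,\tau_x)$, a contradiction. ∎

#### 2.4.1 Proof of Lemma 2.7

Let $(\tau_x)$ be a $j$-population. For each relay $r$ of a layer greater than $j$, the views of its sites agree pairwise. They therefore extend to a $j$-view $\sigma_r$ of $r$. In this view every site of $r$ chooses $r$, because it has no other relay of that port.

**Few colors are exposed.** Call a color $\alpha$ *exposed* at $x$ if fewer than $b_{j+1}$ relays $r\ni x$ of layer $j+1$ satisfy $\alpha\notin A_j(x,r,\sigma_r)$.

Fix $\alpha$, and let $r$ accept $x$ when $\alpha\in A_j(x,r,\sigma_r)$. By Lemma 2.5, each relay accepts at most one site. By Property 3, $\alpha$ is exposed at no more than $b_{j+1}N\log^2\Delta/(\mu h)$ sites. Summing over the colors and using (1), the number of sites with more than $b_j=\lambda b_{j+1}$ exposed colors is at most
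$$\frac{q\log^2\Delta}{\lambda\mu h}\,N=O\!\left(\frac{T}{\log^3\Delta}\right)N\le\frac N{8T}.$$
Call a site *good* if it is cornered and has at most $b_j$ exposed colors. It suffices to keep every good site cornered.

**Extending the views.** For each site $x$, we collect the following views of relays.

- We take $\sigma_r$ for every relay $r\ni x$ of a layer greater than $j$.
- If $x$ is good, we match its exposed colors $\alpha$ to distinct blocking ports $i_\alpha$ of layers $0,\dots,j$. By (3), there are a relay $r_\alpha$ of port $i_\alpha$ and a view $\sigma_\alpha$ extending $\tau_x$ with $\alpha\notin A_j(x,r_\alpha,\sigma_\alpha)$. We take each $\sigma_\alpha$.

All these views extend $\tau_x$, and their relays have distinct ports. By Lemma 2.3(b), they extend to a single $(j+1)$-view $\tau'_x$ of $x$.

If $x$ and $y$ share a relay $r$ of a layer greater than $j+1$, then their new domains meet in $I_j(r)$ by Lemma 2.3(a). Both new views equal $\sigma_r$ there. Hence $(\tau'_x)$ is a $(j+1)$-population.

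**Good sites remain cornered.** Let $x$ be good. By (2), a color that is missing from $A_j$ in one of the collected views is blocked in $\tau'_x$ by the corresponding port. Each exposed color $\alpha$ is thus blocked by $i_\alpha$. Every other color is blocked by at least $b_{j+1}$ ports of layer $j+1$.

Given at most $b_{j+1}$ colors, we match the exposed ones to their ports $i_\alpha$, and match the others greedily within layer $j+1$. So $x$ is cornered in $\tau'_x$. ∎

## 3 A Lower Bound on the Number of Colors

In this section we prove Theorem 1.2. A *valid coloring* is a d2-coloring or an injective coloring with $c$ colors, according to the problem considered.

We may replace $p$ by the smallest prime power with $p^2\ge c-1$. Since $c\ge1026$, and since there is a power of two in $[\sqrt{c-1},2\sqrt{c-1})$, we then have
$$p\ge37\qquad\text{and}\qquad p^2/4<c-1\le p^2.\tag{4}$$

### 3.1 Overview

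A clique of size $c-1$ misses exactly one color, and every node that conflicts with the whole clique must take that color. Chains of such gadgets underlie the hardness results for general graphs [7, 8, 9]. We have to realize a chain in a network of degree only about $\sqrt c$. The intermediate nodes that create the conflicts must also be colorable from the same palette. Affine planes allow both.

**Lemma 3.1 (Wires).** *For each of the two problems and every $m\ge1$, there is a graph with at most $36cm$ nodes and maximum degree $p+1$, with two nodes $u$ and $w$, such that:*

1. *The nodes $u$ and $w$ are at distance at least $m$, and $w$ has degree $p$.*
2. *A valid coloring exists.*
3. *Every valid coloring gives $u$ and $w$ the same color.*

*Proof of Theorem 1.2.* Let $m=\lfloor n/(80c)\rfloor\ge1$, and suppose that an algorithm runs in fewer than $m$ rounds. Take $2c$ copies of the wire with disjoint sets of identifiers. For $i\ne j$, let $G_{ij}$ consist of copies $i$ and $j$, a new node adjacent to $w_i$ and $w_j$, and enough isolated nodes to reach $n$ nodes. In total, fewer than $n^2$ identifiers are used.

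The graph $G_{ij}$ has a valid coloring. Color both wires, and permute the colors in one of them so that $w_i$ and $w_j$ differ. The new node has at most $2p+2<c$ conflicts and can be colored greedily. By item 3, the nodes $u_i$ and $u_j$ differ in every valid coloring.

The node $u_i$ does not see the new edge at $w_i$. Its output $Y_i$ therefore depends only on the random bits in copy $i$, and not on $j$. We may assume $Y_i\in[c]$. Any $2c$ values in $[c]$ contain at least $c$ equal pairs, so some $i\ne j$ satisfy
$$\Pr[Y_i=Y_j]\ge c\Big/\binom{2c}2=\frac1{2c-1}>\frac1n.$$
The algorithm fails on $G_{ij}$ with at least this probability. ∎

### 3.2 Blocks

Let $\mathbb F$ be the field with $p$ elements. Put $\delta=p^2-(c-1)$, and choose $S\subseteq\mathbb F$ with $|S|=\min\{\delta,p\}$. Let $P\subseteq\mathbb F^2$ be any set of $c-1$ points that avoids $\{0\}\times S$. A *block* has the following nodes:

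- the *points* of $P$;
- the *slanted lines* $\ell_{a,b}=\{(x,y):y=ax+b\}$, for $a,b\in\mathbb F$;
- the *vertical lines* $v_a=\{(x,y):x=a\}$, for $a\in\mathbb F$;
- the *terminals* $t_a$, for $a\in\mathbb F$.

Each point is adjacent to the $p+1$ lines through it. The terminal $t_a$ is adjacent to the $p$ lines of slope $a$. All degrees are at most $p+1$, terminals have degree $p$, and vertical lines have degree at most $p$. A block has at most $2p^2+2p\le12c$ nodes.

**Lemma 3.2.** *In a valid coloring of a block, exactly one color is missing from the points, and all terminals have this color. If $c=p^2+1$ and the coloring is a d2-coloring, then all vertical lines have this color too.*

*Proof.* Any two points lie on a common line, so the points use $c-1$ distinct colors. Let $\gamma$ be the remaining color. Every point lies on a line of slope $a$, and so shares a neighbor with $t_a$. Hence $t_a$ has color $\gamma$.

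Now let $c=p^2+1$, so that $P=\mathbb F^2$. Any two slanted lines share a point or a terminal, and each is adjacent to a terminal. In a d2-coloring, the $p^2$ slanted lines thus use all colors except $\gamma$. A vertical line shares a point with each of them, so it has color $\gamma$. ∎

The next lemma lets us color the lines first and the points last.

**Lemma 3.3.** *Fix a color $\gamma$. Suppose that the lines are colored so that each color other than $\gamma$ appears on at most $\lceil p/8\rceil$ lines. Then $P$ can be colored bijectively with $[c]\setminus\{\gamma\}$ so that no point has the color of a line through it.*

*Proof.* Each point excludes at most $p+1$ colors. Each color is excluded at no more than $p\lceil p/8\rceil$ points, and this is at most $(c-1)-(p+1)$ by (4).

We check Hall's condition for a nonempty set $Q\subseteq P$. If $|Q|\le(c-1)-(p+1)$, then a single point of $Q$ already allows $|Q|$ colors. Otherwise, every color is allowed at some point of $Q$. ∎

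### 3.3 Proof of Lemma 3.1

A wire contains blocks $B_0,\dots,B_m$. Its ends $u$ and $w$ are the terminals $t_0$ of $B_0$ and $B_m$. We link consecutive blocks in one of two ways. In both, the bounds on size, degree and distance are immediate, so we only verify items 2 and 3.

#### 3.3.1 Direct Links

Join $t_a$ in $B_{i-1}$ to $v_a$ in $B_i$, for all $a\in\mathbb F$ and $1\le i\le m$. Each point of $B_i$ then shares a neighbor with a terminal of $B_{i-1}$. The terminal color of $B_{i-1}$ is therefore missing from the points of $B_i$. By Lemma 3.2, all terminals of the wire have the same color in any valid coloring. It remains to find such a coloring.

**Case 1: $c\le p^2$, either problem.** Here $\delta\ge1$. We construct a d2-coloring, which is also injective. Partition $\mathbb F$ into eight groups of size at most $\lceil p/8\rceil$. Color the lines and terminals of every block in the same way, with a separate color for each of the following classes:

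- all terminals, which receive $\gamma$;
- for each group, the lines $v_a$ with $a$ in that group;
- for each group and each $b\in S$, the lines $\ell_{a,b}$ with $a$ in that group;
- each remaining slanted line by itself.

This uses $p^2-(p-8)|S|+9$ colors. If $|S|=\delta$, this is at most $p^2+1-\delta=c$, because $(p-9)\delta\ge8$. If $|S|=p$, it equals $8p+9$, which is at most $c$ by (4). Color the points by Lemma 3.3.

Adjacent nodes now have different colors. The neighbors of each node also have distinct colors:

- A line is adjacent to points of one block and to at most one terminal.
- A terminal is adjacent to slanted lines with distinct intercepts and to at most one vertical line.
- A point is adjacent to lines of its own block. Two such lines of the same color are either parallel or meet in $\{0\}\times S$, so they do not meet in $P$.

**Case 2: $c=p^2+1$, injective coloring.** Give the color $\gamma$ to all terminals and vertical lines. In each block, color the points bijectively with the other $p^2$ colors, and do the same for the slanted lines.

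Every neighborhood contains at most one node of color $\gamma$. Its other nodes are either all points or all slanted lines of a single block. The coloring is therefore injective.

#### 3.3.2 Links Through a Connector

**Case 3: $c=p^2+1$, d2-coloring.** By Lemma 3.2, the terminals and the vertical lines of a block now all have one color, which we call the color of the block. We use the terminals to link to the next block and the vertical lines to link to the previous one.

A *connector* is a block with its terminals removed, so all its lines have degree $p$. Place a connector $C_i$ between $B_{i-1}$ and $B_i$. For each $a\in\mathbb F$, add two edges:

- from $t_a$ in $B_{i-1}$ to the vertical line $v_a$ in $C_i$;
- from $v_a$ in $B_i$ to the horizontal line $\ell_{0,a}$ in $C_i$.

The points of $C_i$ use $c-1$ distinct colors. Each of them is at distance 2 from a terminal of $B_{i-1}$ and from a vertical line of $B_i$. Both blocks therefore have the one color missing from these points. This proves item 3.

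For item 2, give the color $\gamma$ to the terminals and vertical lines of every block. Give the slanted lines of each block distinct other colors, and color its points by Lemma 3.3. This is injective on each block, as in Case 2, and adjacent nodes differ. So it is a d2-coloring of each block.

Now consider a connector. Its parallel lines have no common neighbor. For each of the $p-1$ nonzero slopes, use eight new colors other than $\gamma$, each on at most $\lceil p/8\rceil$ lines of that slope.

Then color the $2p$ vertical and horizontal lines one at a time. Each avoids $\gamma$, the colors already used in this connector, and the colors of the $p$ nodes of a block that are at distance 2 from it. Fewer than $11p<c$ colors are excluded, so this is possible. Finally, color the points of the connector by Lemma 3.3.

Each node is incident to at most one linking edge. A conflict between a block and a connector thus involves an endpoint of such an edge. The endpoint in the block has color $\gamma$, which the connector does not use. The endpoint in the connector was colored to avoid its conflicts. Hence we have a d2-coloring of the wire. ∎

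**Remark 3.4.** In LOCAL, the bound $\Omega(n/c)$ is optimal up to an additive $\mathrm{poly}\log\log n$ term. Call a node *heavy* if it conflicts with at least $c$ nodes, and consider a component of heavy nodes in the conflict graph.

Run a breadth-first search of $G$ from a node of this component. The component meets one of any two consecutive levels up to its farthest node, and each heavy node has at least $c$ nodes within two levels of it. The component therefore has diameter $O(n/c)$ in $G$, and it can be gathered and colored in that time. The remaining nodes form a $(\deg+1)$-list coloring instance, which takes $\mathrm{poly}\log\log n$ randomized rounds [16].

## A Construction of the Relay System

For a function $f$ and a set $Z$, let $\mathrm{col}_f(Z)=|Z|-|f(Z)|$ be the number of *collisions*.

**Lemma A.1.** *Let $|Z|=z$ with $2\le z\le M$, and let $f:Z\to[M]$ be uniformly random. Then*
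$$\mathbb E\big[e^{-4\,\mathrm{col}_f(Z)}\big]\le e^{-z^2/(8M)}.$$

*Proof.* Reveal the values in a fixed order. The number of collisions is the number of elements that repeat an earlier value. The probability that these elements form a given set of size $a$ is at most
$$\Big(\frac zM\Big)^a\prod_{i=0}^{z-a-1}\Big(1-\frac iM\Big)\le\Big(\frac zM\Big)^a e^{-(z-a)(z-a-1)/(2M)}\le\Big(\frac{ez}M\Big)^a e^{-z^2/(4M)}.$$
The last step uses $(z-a)(z-a-1)\ge z^2/2-2az$ and $z\le M$. Multiplying by $e^{-4a}$ and summing over all subsets of $Z$ gives
$$(1+e^{-3}z/M)^z\,e^{-z^2/(4M)}\le e^{-z^2/(8M)}.\qquad∎$$

*Proof of Lemma 2.2.* Put
$$K=\Delta^{k+3},\qquad g=h(K+T),\qquad M=(g\mu)^{6T+1},\qquad N=\mu M.$$
Choose $g$ independent uniformly random functions $[N]\to[M]$, namely $K$ for each port of layer 0 and one for each other port. Each function $f$ and each value $y\in[M]$ define a relay with sites $f^{-1}(y)$. Both $N$ and the number $gM$ of relays are $\Delta^{O(T)}$.

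**Properties 2 and 3.** Fix $u$ of the functions, and integers $b\ge0$ and $2\le z\le M$ with
$$\frac{uz}{8M}\ge4b+\ln\frac{eN}z+1.\tag{5}$$
By Lemma A.1, Markov's inequality and a union bound, the probability that some set of $z$ sites has at most $bz$ collisions in total under these functions is at most
$$(eN/z)^z\,e^{4bz}\,e^{-uz^2/(8M)}\le e^{-z}.$$
We apply this in two ways.

- For each port of layer 0, take $u=K$, $b=0$ and $z=\lceil N/(8qh)\rceil$. Since $qh\le\Delta^{k+2}$, the left side of (5) is at least $\Delta/64$. The right side is $O(\log\Delta)$.
- For each layer $j\ge1$, take $u=h$, $b=b_j$ and $z=\lceil b_jM\log^2\Delta/h\rceil$. The left side is at least $(b_j\log^2\Delta)/8$. The right side is $4b_j+O(\log\Delta)$.

In both cases $z\ge\Delta$. We also have $z\le M$, by $\mu\le q$ in the first case and by (1) in the second. So with probability $1-o(1)$, none of these $h+T$ events occurs. The first application then gives Property 2.

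If Property 3 failed, there would be a set $Z$ of $z$ sites, with $z$ as in the second application, each refused fewer than $b_j$ times. A relay containing $a\ge1$ sites of $Z$ contributes $a-1$ collisions and refuses at least $a-1$ of these sites. Hence $Z$ would have fewer than $b_jz$ collisions in layer $j$, which we have excluded. Both arguments remain valid after sites are deleted.

**Relay sizes.** A site shares its value under a given function with at least $s$ other sites with probability at most
$$\binom NsM^{-s}\le(e\mu/s)^s\le2^{-s}.$$
Delete all sites for which this happens under some function. Their expected number is at most $g2^{-s}N=o(N)$, since $s\ge\Delta/3$. Every relay now has at most $s$ sites.

**Property 1.** In a cycle of the site–relay incidence graph, consecutive relays come from different functions. A given cyclic sequence of $a$ distinct sites and $a$ such functions forms a cycle with probability at most $M^{-a}$. The expected number of cycles with at most $6T$ sites is therefore at most
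$$\sum_{a=2}^{6T}(Ng/M)^a\le2(g\mu)^{6T}=o(N).$$
Delete one site from each such cycle.

Contracting every site with its sockets turns a cycle of $\Gamma$ into a nonempty closed trail of the incidence graph, of no greater length. Such a trail contains a cycle. Hence $\Gamma$ now has no cycle of length at most $12T$.

By Markov's inequality, at most $N/2$ sites are deleted with probability $1-o(1)$. Some choice of the functions therefore has all the required properties. ∎
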